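\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[body={15cm,24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\NN}{\mathcal N}
\newcommand{\ts}{\tilde\sigma}

\title[A target that no finite crowd can reach]{A probabilistic target with Lipschitz minimum time that no finite crowd can reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimum time problem for a continuity equation in $\R^d$ whose velocities range in the unit ball. For every $\eta\in\,]0,1[$ we construct a narrowly closed convex target which satisfies the attainability condition of Cavagnari and Marigonda, has a minimum time function with Lipschitz constant $\eta^{-1/p}$ on each Wasserstein space $\PP_p(\R^d)$, $1\le p<\infty$, and contains only measures whose atoms have total mass at most $\eta$. No finite system of agents can reach it exactly. The constant is optimal: if speeds are at most $1$, a nonempty closed target with a globally $\Lambda$-Lipschitz minimum time function contains measures with an atom of mass at least $m$, for every $m<\min\{1,\Lambda^{-p}\}$. Moreover, the generic element of such a target is concentrated on a set of Hausdorff dimension zero.
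\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A large population of agents moving in $\R^d$ is usually described through its distribution $\mu_t$, a probability measure depending on time. If an agent at $x$ chooses its velocity in a set $F(\mu_t,x)$, the distribution obeys
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x)\ \text{ for a.e. $t$ and $\mu_t$-a.e. $x$.}
\end{equation}
This macroscopic model is meant to replace, for large $N$, the finite system
\begin{equation}\label{eq:N}
\dot x_i(t)\in F(\mu^N_t,x_i(t)),\qquad \mu^N_t:=\frac1N\sum_{i=1}^N\delta_{x_i(t)} .
\end{equation}

For problems with a fixed horizon and a free endpoint, the replacement is justified by the $\Gamma$-convergence results of \cite{FLOS,CLOS}. For diffusive agents it is justified in \cite{Dau} also under a smooth and suitably qualified constraint, imposed exactly on the empirical measure. When the terminal distribution is prescribed, the particle method of \cite{CEL} softens the constraint.

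\medskip

The time-optimal problem for \eqref{eq:CE} is studied in \cite{CMNP,Cav,CM}. In \cite{CM}, Cavagnari and Marigonda consider the \emph{generalized target} defined by a family of observables $\Phi\subseteq C^0_b(\R^d)$,
\begin{equation}\label{eq:target}
\tilde S^\Phi:=\{\mu\in\PP(\R^d):\,\sigma_\Phi(\mu)\le0\},\qquad \sigma_\Phi(\mu):=\sup_{\phi\in\Phi}\int\phi\,d\mu ,
\end{equation}
and the minimum time $\tilde T_p(\mu)$ needed to reach it from $\mu\in\PP_p(\R^d)$. They introduce $(r,Q)$-attainability, a weakened Petrov condition on the decrease of $\sigma_\Phi$, as a criterion for small-time local attainability (STLA), and they show that STLA makes $\tilde T_p$ continuous. A stronger condition, giving Lipschitz continuity in the absence of interactions, is in \cite{Cav}. More recently, for systems driven by a common external control, \cite{AK} characterized the minimum time by a Hamilton--Jacobi equation and proved its stability under perturbations of the dynamics, and \cite{GPS} gave a bracket condition for the local controllability of finitely many observables.

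\medskip

The aim of this paper is to decide whether the attainability results of \cite{CM} can be carried over to the finite systems \eqref{eq:N}, possibly after strengthening their hypothesis. Since empirical measures are dense, one may expect a target with a Lipschitz minimum time function to be reachable by every sufficiently large crowd. We show that this is false, and we find the exact Lipschitz constant at which it fails.

Let $F\equiv\overline{B(0,1)}$, $\eta\in\,]0,1[$ and $\varepsilon\in\,]0,1]$. Theorem \ref{thm:main} provides, in any dimension, a single generalized target with the following properties for all $p\in[1,+\infty[$.
\begin{itemize}
\item It is $(r,Q)$-attainable, and every $\mu\in\PP_p(\R^d)$ reaches it within time $\varepsilon$.
\item $\tilde T_p$ is Lipschitz continuous on the whole of $\PP_p(\R^d)$, with constant $\eta^{-1/p}$.
\item The atoms of each measure in the target have total mass at most $\eta$. Hence the minimum time of \eqref{eq:N} is $+\infty$ for every $N$ and all initial positions.
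\end{itemize}
Theorem \ref{thm:lower} gives the matching lower bound. For every $F$ with values in the unit ball and every nonempty closed target $S\subseteq\PP_p(\R^d)$ with a nonzero, globally Lipschitz minimum time function,
\begin{equation}\label{eq:sharp}
\sup_{\mu\in S}\ \sum_{x\in\R^d}\mu(\{x\})\ \ge\ \min\big\{1,\mathrm{Lip}(\tilde T_p)^{-p}\big\}.
\end{equation}
Our targets give equality in \eqref{eq:sharp}, and they realize every Lipschitz constant larger than $1$. A constant at most $1$ forces a generalized target to be the whole space. Under the assumptions of \eqref{eq:sharp}, the generic measure in $S$ is concentrated on a set of Hausdorff dimension zero. So a Lipschitz minimum time allows the target to exclude the measures carried by countable sets, but not those carried by zero-dimensional sets.

\medskip

Targets without empirical measures are easy to find, for instance a single diffuse measure $\nu$. The difficulty is the Lipschitz estimate, which says that the $W_\infty$-distance from the target is bounded by a multiple of the $W_1$-distance. The closest results we know are the reverse inequalities of Bouchitt\'e, Jimenez and Rajesh \cite{BJR} and of Jylh\"a and Rajala \cite{JR}. If $\nu$ has a density bounded below on a bounded Lipschitz domain, they give $W_\infty(\mu,\nu)\le CW_p(\mu,\nu)^{p/(p+d)}$. The exponent cannot be improved, and the estimate requires $\mu$ to be concentrated on the support of $\nu$. We know of no earlier set without atomic measures for which the estimate is linear.

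Our target is obtained by countably many cuts at finer and finer scales. Each cut introduces oscillations whose slope is kept under control, in the spirit of Nash's iteration \cite{Nash}. The new observables are built from cones, as in McShane's extension formula \cite{McS}. The lower bound uses the iteration of the Lyusternik--Graves theorem \cite{Gra}.

\medskip

Section \ref{sec:prel} collects notation and standard facts, and Section \ref{sec:lower} contains the lower bound. In Section \ref{sec:bar} we introduce a class of functionals which can be decreased at a prescribed rate, and in Section \ref{sec:cut} we perform one cut within this class. The target is assembled in Section \ref{sec:main}. Section \ref{sec:final} compares it with finite systems and with the classical Petrov condition.

\section{Preliminaries and notation}\label{sec:prel}

We refer to \cite{AGS,San} for optimal transport, and use the following notation.

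\medskip
{\small\begin{tabular}{ll}
$\PP(\R^d)$&the Borel probability measures, with the narrow topology;\\
$\PP_p(\R^d)$&those with finite $p$-moment, with the distance $W_p$, $1\le p<\infty$;\\
$W_\infty(\mu,\nu)$&the least $t$ such that a plan from $\mu$ to $\nu$ is concentrated on $\{|x-y|\le t\}$;\\
$d_p(\mu,S)$&the distance $\inf_{\nu\in S}W_p(\mu,\nu)$, $1\le p\le\infty$;\\
$\mathrm{pr}_1\sharp\mu$&the first marginal of $\mu$;\\
$L^1$, $\|\cdot\|_p$&the space $L^1(]0,1[)$ and the norm of $L^p(]0,1[)$;\\
$\NN$&the integrable nondecreasing functions $X:\,]0,1[\,\to\R$;\\
$\mathscr L^1$, $a_+$&the Lebesgue measure on $\R$, and $\max\{a,0\}$.
\end{tabular}}
\medskip

Every $\mu\in\PP_1(\R)$ is the law of an element of $\NN$. If $X,Y\in L^1$ have laws $\mu,\nu$ and nondecreasing rearrangements $X^\uparrow,Y^\uparrow$, then
\begin{equation}\label{eq:rearr}
W_p(\mu,\nu)=\|X^\uparrow-Y^\uparrow\|_p\le\|X-Y\|_p,\qquad 1\le p\le\infty.
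\end{equation}
We evaluate a functional of measures at $X\in L^1$ by applying it to the law of $X$.

As in \cite{CM}, the map $F:\PP_p(\R^d)\times\R^d\rightrightarrows\R^d$ is always $L$-Lipschitz, with nonempty compact convex values. For constant $F$ we take $L=1/2$. An \emph{admissible trajectory} is a continuous curve in $\PP_p(\R^d)$ solving \eqref{eq:CE}. By the superposition principle (\cite[Theorem 8.2.1]{AGS}, \cite[Proposition 3.7]{CM}), such a curve is admissible if and only if $\mu_t$ is the law at time $t$ of a random absolutely continuous path solving $\dot x(t)\in F(\mu_t,x(t))$.

\begin{definition}[Minimum time functions]
Given a target $S\subseteq\PP_p(\R^d)$, we let $\tilde T_p(\mu)$ be the infimum of the times at which an admissible trajectory starting from $\mu$ belongs to $S$. We let $T^N(x_1,\dots,x_N)$ be the infimum of the times at which $\mu^N_t\in S$, over the solutions of \eqref{eq:N} starting from $(x_1,\dots,x_N)$. For a generalized target we take $S=\tilde S^\Phi_p:=\tilde S^\Phi\cap\PP_p(\R^d)$.
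\end{definition}

\begin{definition}[{\cite[Definition 5.6]{CM}}]\label{def:rQ}
Let $r_0=\min\{1,1/(2L)\}$. The target $\tilde S^\Phi_p$ is \emph{$(r,Q)$-attainable} if $r:[0,+\infty[\,\to[0,r_0]$ and $Q:[0,r_0]\times[0,+\infty[\,\to\R$ are continuous and
\begin{enumerate}
\item $r$ vanishes exactly at $0$, and $Q(r(q),q)<0$ for $q>0$;
\item $q\mapsto r(q)/|Q(r(q),q)|$ is decreasing and integrable;
\item from each $\mu\in\PP_p(\R^d)$ with $q:=\sigma_\Phi(\mu)>0$ there starts an admissible trajectory such that $\inf_{t\in[0,r(q)]}\sigma_\Phi(\mu_t)-q\le2Q(r(q),q)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:time}
Let $S\subseteq\PP_p(\R^d)$ be nonempty and closed, and $\mu\in\PP_p(\R^d)$.
\begin{enumerate}
\item Closed $W_\infty$-balls centered at $\mu$ are $W_p$-compact, and $d_\infty(\mu,S)$ is attained when finite.
\item If the values of $F$ lie in $\overline{B(0,1)}$, then $d_\infty(\mu,S)\le\tilde T_p(\mu)$.
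\item If the values of $F$ contain the segment $[-e_1,e_1]$ and $S=\{\nu\in\PP_p(\R^d):\mathrm{pr}_1\sharp\nu\in S'\}$ for some $S'\subseteq\PP(\R)$, then $\tilde T_p(\mu)\le d_\infty(\mathrm{pr}_1\sharp\mu,S')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The balls in (1) have uniformly integrable $p$-moments, and $W_\infty$ is narrowly lower semicontinuous. Item (2) follows from the superposition principle. For (3), take a plan from $\mathrm{pr}_1\sharp\mu$ to an element of $S'$ with displacements at most $t$, and glue it with $\mu$. Let each agent perform its displacement in time $t$, at constant speed and parallel to $e_1$, and apply the superposition principle.
\end{proof}

\section{A lower bound for the Lipschitz constant}\label{sec:lower}

In this section the values of $F$ lie in $\overline{B(0,1)}$, the target $S\subseteq\PP_p(\R^d)$ is nonempty and closed but not necessarily convex, and for some $\Lambda>0$
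\begin{equation}\label{eq:petrov}
\tilde T_p(\mu)\le\Lambda\,d_p(\mu,S)\qquad\text{for all }\mu\in\PP_p(\R^d).
\end{equation}
This holds whenever $\tilde T_p$ is $\Lambda$-Lipschitz. We first show that a fraction of the mass smaller than $\Lambda^{-p}$ can be placed at will.

\begin{lemma}\label{lem:free}
Let $m\in\,]0,1[$ satisfy $k:=\Lambda m^{1/p}<1$. Let $\alpha,\varrho,\bar\alpha\in\PP_p(\R^d)$ with $m\alpha+(1-m)\varrho\in S$. Then there is $\bar\varrho\in\PP_p(\R^d)$ such that
\[m\bar\alpha+(1-m)\bar\varrho\in S,\qquad W_p(\varrho,\bar\varrho)\le\frac{k}{1-k}\,W_p(\alpha,\bar\alpha).\]
\end{lemma}

\begin{proof}
Set $\alpha_0=\alpha$, $\varrho_0=\varrho$, and suppose that $m\alpha_j+(1-m)\varrho_j\in S$. The measure $m\bar\alpha+(1-m)\varrho_j$ is at $W_p$-distance at most $m^{1/p}W_p(\bar\alpha,\alpha_j)$ from $S$. By \eqref{eq:petrov} and Lemma \ref{lem:time}, some plan sends it into $S$ with displacements at most $kW_p(\bar\alpha,\alpha_j)$. Disintegrate this plan with respect to its first marginal, and apply the resulting kernel to $\bar\alpha$ and to $\varrho_j$. We obtain $\alpha_{j+1},\varrho_{j+1}$ with $m\alpha_{j+1}+(1-m)\varrho_{j+1}\in S$ and
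\[W_p(\bar\alpha,\alpha_{j+1})\le kW_p(\bar\alpha,\alpha_j),\qquad W_p(\varrho_j,\varrho_{j+1})\le kW_p(\bar\alpha,\alpha_j).\]
Hence $\alpha_j\to\bar\alpha$, and $\varrho_j$ converges to some $\bar\varrho$ satisfying the estimate. Since $S$ is closed, the proof is complete.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let the values of $F$ lie in $\overline{B(0,1)}$, let $S\subseteq\PP_p(\R^d)$ be nonempty and closed, and assume \eqref{eq:petrov}.
\begin{enumerate}
\item For every $0<m<\min\{1,\Lambda^{-p}\}$ and $\bar\alpha\in\PP_p(\R^d)$ there is $\nu\in S$ with $\nu\ge m\bar\alpha$. In particular, $S$ contains a measure with an atom of mass at least $m$.
\item If $\Lambda\le1$ and $S=\tilde S^\Phi_p$ is a generalized target, then $S=\PP_p(\R^d)$.
\item Let $\mathfrak h:[0,+\infty[\,\to[0,+\infty[$ be continuous and nondecreasing, with $\mathfrak h(0)=0$. The measures of $S$ which are concentrated on a null set of the Hausdorff measure $\mathcal H^{\mathfrak h}$ form a residual subset of $S$.
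\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply Lemma \ref{lem:free} with $\alpha=\varrho\in S$.

(2) As $m\to1$, the measures given by (1) converge narrowly to $\bar\alpha$, and $\tilde S^\Phi$ is narrowly closed.

(3) Call a set \emph{$j$-small} if it is a finite, possibly empty, union of open balls $B_i$ with $\mathrm{diam}\,B_i<2^{-j}$ and $\sum_i\mathfrak h(\mathrm{diam}\,B_i)<2^{-j}$. The set
\[\mathcal U_j:=\{\nu\in S:\ \nu(O^c)<2^{-j}\text{ for some $j$-small set }O\}\]
is open in $S$. To see that it is dense, fix $0<m_0<\min\{1,\Lambda^{-p}\}$. Let $\nu\in S$, and let $O$ be $j$-small with $a:=\nu(O^c)>0$. Write $\nu=m\alpha+(1-m)\varrho$, where $m=m_0a$ and $\alpha=\nu_{|O^c}/a$. Apply Lemma \ref{lem:free} with finitely supported measures $\bar\alpha$ tending to $\alpha$. Then $\bar\varrho\to\varrho$, the measures $\bar\nu=m\bar\alpha+(1-m)\bar\varrho\in S$ tend to $\nu$, and
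\[\limsup\,(1-m)\bar\varrho(O^c)\le(1-m)\varrho(O^c)=(1-m_0)a.\]
Adding to $O$ sufficiently small balls around the atoms of $\bar\alpha$ gives a $j$-small set $O'$, and $\bar\nu((O')^c)\le(1-m_0/2)a$ when $\bar\alpha$ is close to $\alpha$. Starting from $O=\emptyset$ and repeating this finitely many times, we find points of $\mathcal U_j$ arbitrarily close to $\nu$.

Finally, if $\nu\in\bigcap_j\mathcal U_j$ with corresponding sets $O_j$, then $E=\limsup_jO_j$ satisfies $\nu(E)=1$ and $\mathcal H^{\mathfrak h}(E)=0$.
\end{proof}

Choosing $\mathfrak h(\xi)=1/|\log\xi|$ near $0$ in (3) gives sets of Hausdorff dimension zero.

\section{Barriers}\label{sec:bar}

In this section and the next we work on the real line, with $\eta\in\,]0,1[$ fixed. The velocity of an agent will depend on its position $x$ and on its rank $u\in\,]0,1[$, so that atoms can split.

\begin{definition}[Expanding fields]
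An \emph{expanding field} is a map $w:\,]0,1[\,\times\R\to[-1,1]$ which is nondecreasing in $u$ and Lipschitz in $x$, with a constant $\mathrm{Lip}(w)$ independent of $u$. For $Z\in\NN$ and $s\ge0$ we set
\[Z^{s,w}(u):=Z(u)+s\,w(u,Z(u)).\]
\end{definition}

If $s\,\mathrm{Lip}(w)\le1/2$, the map $x+s\,w(u,x)$ is nondecreasing in both variables, and so $Z^{s,w}\in\NN$.

\begin{definition}[Barriers]\label{def:barrier}
Let $\Phi$ be a nonempty family of bounded $1$-Lipschitz functions on $\R$ such that $\sigma=\sigma_\Phi$ is finite, hence $1$-Lipschitz, on $L^1$. We call $\sigma$ a \emph{barrier} if there are $\theta>\eta$ and $\rho>0$ with the following property. For each $X\in\NN$ with $|\sigma(X)|\le\rho$ there is an expanding field $w$ with $\mathrm{Lip}(w)\le1/(2\rho)$ such that
\begin{equation}\label{eq:barrier}
\sigma(Z^{s,w})\le\sigma(Z)-\theta s\qquad\text{for all $s\in[0,\rho]$ and $Z\in\NN$ with $\|Z-X\|_1\le\rho$.}
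\end{equation}
\end{definition}

The constant $\sigma\equiv-1$ is a barrier, since the condition is empty for $\rho<1$.

\begin{lemma}[Distance estimate]\label{lem:error}
Let $\sigma$ be a barrier, and let $S=\{\mu\in\PP_1(\R):\sigma(\mu)\le0\}$ be nonempty. Then
\begin{equation}\label{eq:error}
d_\infty(\mu,S)\le\eta^{-1}d_1(\mu,S)\qquad\text{for all }\mu\in\PP_1(\R).
\end{equation}
\end{lemma}

\begin{proof}
Let $X,Y\in\NN$ with $\sigma(Y)\le0$. Choose an integer $l\ge1$ with $\delta:=\|X-Y\|_1/l\le\eta\rho$, and set $X_j=Y+\frac jl(X-Y)\in\NN$ for $0\le j\le l$. It suffices to find $Y_j\in\NN$ with $\sigma(Y_j)\le0$ and $\|Y_j-X_j\|_\infty\le j\delta/\eta$, and then to take $j=l$.

Let $Y_0=Y$. Given $Y_j$, put $Z=(Y_j+(X-Y)/l)^\uparrow$. Then $\sigma(Z)\le\delta$, and $\|Z-X_{j+1}\|_\infty\le j\delta/\eta$ by \eqref{eq:rearr}. If $\sigma(Z)\le0$, take $Y_{j+1}=Z$. Otherwise take $Y_{j+1}=Z^{\delta/\eta,w}$, where $w$ is the field associated with $Z$ in Definition \ref{def:barrier}.
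\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
If a nonempty set $S\subseteq\PP_1(\R)$ satisfies \eqref{eq:error}, then $d_\infty(\cdot,S)$ is $\eta^{-1/p}$-Lipschitz on $\PP_p(\R)$ for every $p\in[1,+\infty[$.
\end{lemma}

\begin{proof}
Let $X,X',Y\in\NN$, with the law of $Y$ in $S$, and put $v=X'-X$. Choose $s\ge0$ and a set $E$ of measure $\eta$ such that $|v|\ge s$ on $E$ and $|v|\le s$ outside $E$. Write $v=v_1+v_2$, where $v_1$ is the truncation of $v$ at $\pm s$. Since $X'=(Y+v_2)+(X-Y+v_1)$, estimate \eqref{eq:error} applied to $Y+v_2$ gives
\[d_\infty(X',S)\le\frac{\|v_2\|_1}\eta+\|X-Y\|_\infty+s=\|X-Y\|_\infty+\frac1\eta\int_E|v|\le\|X-Y\|_\infty+\eta^{-1/p}\|v\|_p .\]
Take the infimum over $Y$, and exchange $X$ and $X'$.
\end{proof}

A \emph{system of windows} consists of pairwise disjoint bounded open intervals $J_1,\dots,J_n$ and of functions $g_i\in C^\infty_c(\R;[0,1])$ with $\mathrm{supp}\,g_i\subseteq J_i$. We write $g=\sum_ig_i$. The next lemma makes a barrier differentiable with respect to the displacement of each window.

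\begin{lemma}[Smoothing]\label{lem:smooth}
Let a barrier $\sigma$, a system of windows and $\delta_0>0$ be given. There are a barrier $\ts=\sigma_{\tilde\Phi}$, constants $\lambda,\lambda_1\in\,]0,1[$ and $C>0$, and Lipschitz maps $\ell_i:L^1\to\R$ such that
\begin{enumerate}
\item the elements of $\tilde\Phi$ are $\lambda_1$-Lipschitz, and $\lambda\sigma\le\ts\le\lambda(\sigma+\delta_0)$ on $L^1$;
\item for all $X\in L^1$ and $a\in\R^n$ with $|a|\le1$,
\[\Big|\ts\Big(X+\sum_ia_ig_i(X)\Big)-\ts(X)-\sum_ia_i\ell_i(X)\Big|\le C|a|^2,\qquad|\ell_i(X)|\le\int_0^1g_i(X)\,du .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta_a$ be the time-one map of $\dot x=\sum_ia_ig_i(x)$. It is increasing, and $\Theta_a\circ\Theta_{a'}=\Theta_{a+a'}$ because the supports are disjoint. Uniformly on $\R$, for $|a|\le1$,
\begin{equation}\label{eq:flow}
|\Theta_a(x)-x|\le|a|,\qquad\Theta_a'(x)=1+O(|a|),\qquad\Theta_a(x)=x+\sum_ia_ig_i(x)+O(|a|^2).
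\end{equation}
Let $\Phi,\theta,\rho$ be the data of $\sigma$. Fix $\lambda\in\,]\eta/\theta,1[$, a small $\delta\le\min\{1,\rho/4,\delta_0/2\}$, and a smooth probability density $\chi$ on $\R^n$ supported in $\{|a|\le\delta\}$. Define
\[\ts(X):=\lambda\Big(\delta+\int\sigma(\Theta_a(X))\,\chi(a)\,da\Big).\]
Let $\tilde\Phi$ consist of the functions $\lambda\big(\delta+\int\phi_a\circ\Theta_a\,\chi(a)\,da\big)$, where $a\mapsto\phi_a\in\Phi$ is a simple Borel map. For fixed $X$, the functions $a\mapsto\int_0^1\phi(\Theta_a(X))\,du$, $\phi\in\Phi$, are equi-Lipschitz. Hence simple maps approach the supremum uniformly on $\{|a|\le\delta\}$, and $\ts=\sigma_{\tilde\Phi}$. For small $\delta$, item (1) follows from \eqref{eq:flow}.

We check that $\ts$ is a barrier with $\tilde\rho=\lambda\rho/2$. If $X\in\NN$ and $|\ts(X)|\le\tilde\rho$, then $|\sigma(X)|\le\rho$; let $w$ be the associated field. If $Z\in\NN$, $\|Z-X\|_1\le\tilde\rho$ and $|a|\le\delta$, then $\Theta_a(Z)\in\NN$ is within distance $\rho$ of $X$. By \eqref{eq:flow},
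\[\big\|\Theta_a(Z^{s,w})-(\Theta_a(Z))^{s,w}\big\|_\infty\le C_1\delta s,\]
where $C_1$ depends only on $\rho$ and on the windows. Thus $\ts$ satisfies \eqref{eq:barrier} with rate $\lambda(\theta-C_1\delta)$, which exceeds $\eta$ for small $\delta$.

Finally, $\ts(\Theta_{a'}(X))=\lambda\big(\delta+\int\sigma(\Theta_a(X))\chi(a-a')\,da\big)$ is smooth in $a'$. Its second derivatives are bounded uniformly in $X$, since $a\mapsto\sigma(\Theta_a(X))$ is $1$-Lipschitz. Its first derivatives at $a'=0$,
\[\ell_i(X):=-\lambda\int\sigma(\Theta_a(X))\,\partial_i\chi(a)\,da,\]
are Lipschitz in $X$. Together with \eqref{eq:flow}, this gives the first estimate in (2). The second follows from the first, because $\ts$ is $1$-Lipschitz.
\end{proof}

\section{Removing concentrated measures}\label{sec:cut}

This section is devoted to the inductive step of the construction. It is essential that the tolerance $\gamma(\beta)$ below depends neither on the barrier nor on the windows.

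\begin{proposition}[One cut]\label{prop:cut}
For every $\beta>0$ there is $\gamma(\beta)>0$ with the following property. Let a barrier $\sigma$, a system of windows and $M>0$ be given. Let $\mathcal K\subseteq\PP_1(\R)$ be a set of measures whose restrictions to $\bigcup_iJ_i$ are at most $M\mathscr L^1$, and assume $\sup_{\mathcal K}\sigma<0$. Then there is a barrier $\sigma^*$ such that
\begin{enumerate}
\item $\sigma^*\ge\lambda\sigma$ on $\PP_1(\R)$, for some $\lambda>0$;
\item $\sup_{\mathcal K}\sigma^*<0$;
\item $\sigma^*(\mu)>0$ whenever $\mu\in\PP(\R)$ and there are points $z_i\in J_i$ with
\[\int_\R g\,d\mu\ge\eta+3\beta,\qquad\int_{\R\setminus\{z_1,\dots,z_n\}}g\,d\mu<\gamma(\beta).\]
\end{enumerate}
\end{proposition}

The idea is as follows. An observable with a narrow peak in each window detects atoms, and its average decreases at a definite rate when the mass under each peak is split. Adding peaks to the old observables would make the slopes accumulate from one cut to the next. We therefore carve the peaks out from below, so that the slope never exceeds $1$. We do this for all multiples $t\phi$, $t\in[0,1]$, of the old observables. The rank at which a cluster has to be split depends on $t$, so nearly optimal observables must have almost the same $t$. This is arranged by a convex function whose slope grows very slowly.

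\medskip

\noindent\textbf{The parameters.} Given $\beta$, fix $\kappa\in\,]0,1[$ with $2\sqrt\kappa+4\kappa\le\beta/2$, and set
\begin{gather*}
h(\tau):=1+\int_0^\tau\min\{1,\kappa\log(1+\xi_+)\}\,d\xi,\\
K_0:=e^{1/\kappa},\qquad K:=2K_0+2,\qquad B:=h(K),\qquad\gamma(\beta):=\kappa\beta/B .
\end{gather*}
The function $h$ is convex and $1\le h(\tau)\le1+\tau_+$. Its derivative equals $0$ on $]-\infty,0]$, equals $1$ on $[K_0,+\infty[$, and is Lipschitz on $[\tau,+\infty[$ with constant $\kappa/(1+\tau_+)$. Define
\[\mathcal B:=\big\{\big(h'(\tau),\,h(\tau)+(K-\tau)h'(\tau)\big):\tau\in[0,K_0]\big\},\qquad f(a,y):=\max_{(t,b)\in\mathcal B}(ta+by).\]
Then $(0,1)\in\mathcal B\subseteq[0,1]\times[1,B]$, and
\begin{equation}\label{eq:f}
f(a,y)=y\,h(K+a/y)\ \text{ if }y>0,\qquad f(a,y)\le a_++By_+,\qquad f(a,y)=y\ \text{ if }a\le-K|y|.
\end{equation}
For $y>0$, the maximum is attained at a pair with $t=h'(K+a/y)$.

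Let $\ts=\sigma_{\tilde\Phi}$ be given by Lemma \ref{lem:smooth}, with $\delta_0$ so small that $\sup_{\mathcal K}\ts<0$. Denote its barrier constants by $\tilde\theta,\tilde\rho$. The only parameter left is a depth $R>0$. \emph{All statements below hold for sufficiently small $R$. The threshold for $R$ and the constants in $O(\cdot)$ depend only on the objects fixed so far.} We put
\[c:=\frac{\kappa R}{B},\qquad m(X):=\int_0^1g(X)\,du,\qquad y(X):=c\,\big(m(X)-\eta-\beta\big).\]
Note that $y\le c\le R$, and that $y$ is Lipschitz on $L^1$ with constant $O(R)$.

\medskip

\noindent\textbf{The new observables.} For $\phi\in\tilde\Phi$, $(t,b)\in\mathcal B$ and $z\in J_1\times\dots\times J_n$, let
\begin{align*}
\psi(x)&:=t\phi(x)+bc\,\big(g(x)-\eta-\beta\big)-c\beta,\\
\psi_z(x)&:=\max\Big\{\psi(x)-Rg(x),\ \max_i\big(\psi(z_i)-|x-z_i|\big)\Big\}.
\end{align*}
The functions $\psi-Rg$ are Lipschitz with constant $\lambda_2:=(1+\lambda_1)/2<1$. Hence each $\psi_z$ is bounded and $1$-Lipschitz. Let $\Psi$ be the family of all the $\psi_z$, and
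\[G:=\sigma_\Psi,\qquad\sigma^*:=\sigma_{\tilde\Phi\cup\Psi}=\max\{\ts,G\}.\]

\begin{definition}[Clusterings]
A \emph{clustering} $(z,A)$ of $X\in L^1$ consists of points $z_i\in J_i$ and a measurable partition $A_0,A_1,\dots,A_n$ of $]0,1[$, with empty pieces allowed. Its \emph{collapsed function} $Y$ equals $X$ on $A_0$ and $z_i$ on $A_i$ for $i\ge1$. Its \emph{value} is
\[V(X;z,A):=f\big(\ts(Y),y(Y)\big)-c\beta-\|X-Y\|_1-R\int_{A_0}g(X)\,du .\]
The clustering is \emph{tight} if, for each $i\ge1$ with $A_i\ne\emptyset$, we have $z_i\in\mathrm{supp}\,g_i$ and $A_i=X^{-1}(I_i)$, where $I_i$ is an interval containing $z_i$ and lying within distance $R/(1-\lambda_2)$ of $z_i$.
\end{definition}

For a tight clustering, $I_i\subseteq J_i$ and $\|X-Y\|_\infty=O(R)$.

\begin{lemma}[Representation of $G$]\label{lem:repr}
For every $X\in L^1$, the number $G(X)$ is finite. It is the supremum of $V(X;z,A)$ over all clusterings, and also over the tight ones.
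\end{lemma}

\begin{proof}
Fix $\psi$ and $z$. For every partition $A$ we have, pointwise,
\begin{equation}\label{eq:pointwise}
\psi_z(X)\ge\psi(Y)-|X-Y|-R\,g(X)\mathbf 1_{A_0}.
\end{equation}
Let $I_i=\{x:\psi(x)-Rg(x)+|x-z_i|<\psi(z_i)\}$. The left-hand side of this inequality equals $\psi(z_i)-Rg(z_i)$ at $z_i$, and grows at rate at least $1-\lambda_2$ as $x$ moves away from $z_i$. So $I_i$ is empty if $g(z_i)=0$. Otherwise it is an interval containing $z_i$ and lying within distance $R/(1-\lambda_2)$ of it. The sets $A_i=X^{-1}(I_i)$ therefore define a tight clustering, for which \eqref{eq:pointwise} is an equality. It remains to integrate, and to observe that
\[\sup_{\phi,t,b}\int_0^1\psi(Y)\,du=f\big(\ts(Y),y(Y)\big)-c\beta.\]
The values of tight clusterings are bounded above, since $\|X-Y\|_\infty=O(R)$.
\end{proof}

\begin{lemma}[Nearly active clusterings]\label{lem:active}
Let $X\in\NN$ with $|\sigma^*(X)|\le R^2$. Call \emph{nearly active} any tight clustering $(z,A)$ of a function $Z'\in\NN$ such that $\|Z'-X\|_1\le2R^2$ and $V(Z';z,A)\ge-4R^2$. For such a clustering, with collapsed function $Y$, the following hold.
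\begin{enumerate}
\item $y(Y)>0$, $\ m(X)>\eta+\beta$, and $\int_{A_0}g(Z')\,du\le\kappa$.
\item Set $t(Y):=h'\big(K+\ts(Y)/y(Y)\big)$. If $\hat Y$ comes from another nearly active clustering, then $|t(Y)-t(\hat Y)|\le2\sqrt\kappa+O(R)$.
\item If $\ts(X)\ge-5R^2$, then $t(Y)\ge1-O(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By assumption,
\begin{equation}\label{eq:active}
\|Z'-Y\|_1+R\int_{A_0}g(Z')\,du+c\beta-4R^2\le f\big(\ts(Y),y(Y)\big).
\end{equation}
Moreover $\ts(Y)\le\|Z'-Y\|_1+3R^2$. Using \eqref{eq:f} and $7R^2\le c\beta/2$, we get
\[R\int_{A_0}g(Z')\,du+\frac{c\beta}2\le B\,y(Y)_+\le Bc=\kappa R .\]
This gives the bound on the integral, and $y(Y)\ge c\beta/(2B)$. Put $y_0:=y(X)$. Since $\|X-Y\|_1=O(R)$, we have $y_0=y(Y)+O(R^2)$. Hence $y_0\ge c\beta/(4B)$, and in particular $m(X)>\eta+\beta$.

(2) Let $\tau:=K+\ts(Y)/y_0$. The map $\xi\mapsto h'(K+\xi)$ is Lipschitz and is constant on each side of $[-K,0]$, and $y(Y)/y_0=1+O(R)$. This gives the first of the relations
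\begin{equation}\label{eq:tau}
t(Y)=h'(\tau)+O(R),\qquad\|X-Y\|_1\le y_0\,h(\tau).
\end{equation}
The second follows from \eqref{eq:active}: replacing $Z'$ by $X$ in the norm and $y(Y)$ by $y_0$ costs $O(R^2)$, which is absorbed by $c\beta$.

Let $\hat\tau$ correspond to $\hat Y$, and assume by symmetry that $\hat\tau\le\tau$. Since $\ts$ is $1$-Lipschitz, \eqref{eq:tau} yields $\tau-\hat\tau\le h(\tau)+h(\hat\tau)$. Therefore
\[\int_{\hat\tau}^\tau(1-h'(\xi))\,d\xi\le2h(\hat\tau)\le2(1+\hat\tau_+).\]
Put $\delta=h'(\tau)-h'(\hat\tau)$ and $l=\kappa/(1+\hat\tau_+)$. Then $\tau-\hat\tau\ge\delta/l$, and $1-h'(\hat\tau+\xi)\ge\delta-l\xi$ for $\xi\ge0$. The integrand is nonnegative, so the integral is at least $\delta^2/(2l)$. Thus $\delta^2\le4\kappa$, and (2) follows from \eqref{eq:tau}.

(3) By \eqref{eq:tau}, $\ts(Y)\ge-5R^2-y_0h(\tau)$. Hence
\[2\tau_++1\ge\tau+h(\tau)\ge K-5R^2/y_0\ge K-1=2K_0+1.\]
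So $h'(\tau)=1$, and we use \eqref{eq:tau} once more.
\end{proof}

The last ingredient moves the center of a cluster backwards along an expanding field.

\begin{lemma}\label{lem:center}
Let $w$ be an expanding field, $s\ge0$ with $s\,\mathrm{Lip}(w)\le1/2$, $Z\in\NN$ and $z\in\R$. There is $z^-\in\R$ such that
\begin{enumerate}
\item for every $u$, the point $z^-+s\,w(u,z^-)$ lies between $z$ and $Z^{s,w}(u)$;
\item $Z(u)\le z^-$ if $Z^{s,w}(u)\le z$, and $Z(u)\ge z^-$ if $Z^{s,w}(u)\ge z$;
\item $|z-z^-|\le s\,\sup_u|w(u,z^-)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $\Gamma_u(x)=x+s\,w(u,x)$ are increasing, uniformly Lipschitz homeomorphisms of $\R$. The function $\zeta(u):=\Gamma_u^{-1}(z)$ is bounded and nonincreasing, while $Z$ is nondecreasing. Hence any two of the compact intervals with endpoints $Z(u)$ and $\zeta(u)$ intersect. Each of them also meets $[\inf\zeta,\sup\zeta]$. Pairwise intersecting compact intervals have a common point, which we call $z^-$. The monotonicity of $\Gamma_u$ gives (1) and (2). From $\inf\zeta\le z^-\le\sup\zeta$ we get $\inf_u\Gamma_u(z^-)\le z\le\sup_u\Gamma_u(z^-)$, which implies (3).
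\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
Item (1) holds because $\sigma^*\ge\ts\ge\lambda\sigma$.

\smallskip
\textbf{1. Proof of item (3).} Take $(t,b)=(0,1)$. Since $\psi_z\ge\psi-Rg$ everywhere and $\psi_z\ge\psi$ at the points $z_i$,
\[\int\psi_z\,d\mu\ge c\Big(\int g\,d\mu-\eta-2\beta\Big)-R\int_{\R\setminus\{z_1,\dots,z_n\}}g\,d\mu>c\beta-R\gamma(\beta)=0 .\]

\smallskip
\textbf{2. Proof of item (2).} Let the law of $X$ belong to $\mathcal K$, and let $(z,A)$ be a tight clustering of $X$. By the density bound, $A_1\cup\dots\cup A_n$ has measure $O(R)$. Thus both $m(Y)$ and $\int_{A_0}g(X)\,du$ equal $m(X)+O(R)$. Moreover $\ts(Y)\le\sup_{\mathcal K}\ts+O(R)\le-K|y(Y)|$. By \eqref{eq:f} and $c\le R$,
\[V(X;z,A)\le c\,(m(X)-\eta)-R\,m(X)+O(R^2)\le-c\eta/2 .\]
Lemma \ref{lem:repr} gives $\sup_{\mathcal K}G<0$, and (2) follows.

\smallskip
\textbf{3. Choice of the field.} It remains to prove that $\sigma^*$ is a barrier. We do so with $\rho^*=R^2$ and any fixed $\theta^*$ such that $\eta<\theta^*<\min\{\tilde\theta,\eta+\beta/2\}$. Let $X\in\NN$ with $|\sigma^*(X)|\le R^2$.

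\emph{Case A: $\ts(X)\ge-5R^2$.} Then $|\ts(X)|\le\tilde\rho$. We let $w$ be the field associated with $X$ by the barrier $\ts$.

\emph{Case B: $\ts(X)<-5R^2$.} Then $G(X)\ge-R^2$, so $X$ itself has a nearly active clustering. Fix one, with collapsed function $\hat Y$, and set $t_0=t(\hat Y)\in[0,1]$. Let $\varsigma_i(u)=-1$ for $u<u_i$ and $\varsigma_i(u)=1$ for $u\ge u_i$, where $u_i\in[0,1]$ is chosen so that
\begin{equation}\label{eq:balance}
\int_0^1g_i(X)\,\varsigma_i\,du=-t_0\,\ell_i(X).
\end{equation}
Such a $u_i$ exists by continuity, since $|\ell_i(X)|\le\int_0^1g_i(X)\,du$. We set $w(u,x):=\sum_ig_i(x)\varsigma_i(u)$.

In both cases $w$ is an expanding field with $\mathrm{Lip}(w)=O(1)$, so $\mathrm{Lip}(w)\le1/(2\rho^*)$.

Let $Z\in\NN$ with $\|Z-X\|_1\le R^2$, let $0\le s\le R^2$, and put $Z'=Z^{s,w}$. We have to show that $\sigma^*(Z')\le\sigma^*(Z)-\theta^*s$. Note that $\|Z'-X\|_1\le2R^2$ and $\sigma^*(Z')\ge-3R^2$. If $\sigma^*(Z')=\ts(Z')$, we are necessarily in Case A, and the claim follows from \eqref{eq:barrier} for $\ts$. Otherwise $\sigma^*(Z')=G(Z')$ is the supremum of the values of the nearly active clusterings of $Z'$. So it suffices to prove, for each such clustering $(z,A)$, that
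\begin{equation}\label{eq:goal}
G(Z)\ge V(Z';z,A)+\theta^*s .
\end{equation}

\smallskip
\textbf{4. A competitor for $G(Z)$.} Let $Y$ be the collapsed function of $(z,A)$, and $t=t(Y)$. If $A_i\ne\emptyset$, let $z_i^-$ be the point associated with $z_i$ by Lemma \ref{lem:center}. It lies in $J_i$, because $z_i\in\mathrm{supp}\,g_i$ and $|z_i-z_i^-|\le s$. If $A_i=\emptyset$, let $z_i^-=z_i$. Then $(z^-,A)$ is a clustering of $Z$. Its collapsed function $Y^-$ satisfies
\[\|Y^--Y\|_\infty\le s,\qquad\|Y^--Z\|_\infty=O(R),\qquad\|Y^--X\|_1=O(R).\]
By tightness, each nonempty $A_i$ with $i\ge1$ is an interval, with $Z'<z_i$ to its left and $Z'>z_i$ to its right. These intervals are ordered as the $J_i$ are. Lemma \ref{lem:center}(2) then shows that $Y^-\in\NN$.

Set $Y^+:=(Y^-)^{s,w}$. On $A_0$ we have $Y^+=Y=Z'$. Elsewhere $Y^+$ lies between $Y$ and $Z'$, by Lemma \ref{lem:center}(1). Therefore
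\[\|Z'-Y\|_1=\|Z'-Y^+\|_1+\|Y^+-Y\|_1\ge\big(1-s\,\mathrm{Lip}(w)\big)\|Z-Y^-\|_1+\|Y^+-Y\|_1 .\]
Testing $f(\ts(Y^-),y(Y^-))$ with the pair $(t,b)$ which is optimal at $(\ts(Y),y(Y))$ gives
\[f\big(\ts(Y^-),y(Y^-)\big)\ge f\big(\ts(Y),y(Y)\big)+t\big(\ts(Y^-)-\ts(Y)\big)-O(R)s .\]
Also $R\int_{A_0}|g(Z')-g(Z)|\,du=O(R)s$. By Lemma \ref{lem:repr} we conclude that
\begin{equation}\label{eq:Delta}
\begin{gathered}
G(Z)\ge V(Z;z^-,A)\ge V(Z';z,A)+\Delta-O(R)s,\\
\text{where }\ \Delta:=t\big(\ts(Y^-)-\ts(Y)\big)+\|Y^+-Y\|_1 .
\end{gathered}
\end{equation}

\smallskip
\textbf{5. Estimate of $\Delta$ in Case A.} Since $Y^-\in\NN$ and $\|Y^--X\|_1\le\tilde\rho$, property \eqref{eq:barrier} for $\ts$ gives
\[\ts(Y^-)\ge\ts(Y^+)+\tilde\theta s\ge\ts(Y)-\|Y^+-Y\|_1+\tilde\theta s .\]
As $0\le t\le1$, Lemma \ref{lem:active}(3) yields $\Delta\ge t\tilde\theta s\ge(\tilde\theta-O(R))s$.

\smallskip
\textbf{6. Estimate of $\Delta$ in Case B.} By Lemma \ref{lem:center}(3) we can write $z_i=z_i^-+s\,\omega_i\,g_i(z_i^-)$ with $|\omega_i|\le1$, taking $\omega_i=0$ if $A_i=\emptyset$. Let
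\[E:=\sum_ig_i(Y^-)\,|\varsigma_i-\omega_i|=\sum_ig_i(Y^-)(1-\omega_i\varsigma_i),\qquad P:=\sum_i\omega_i\ell_i(X).\]
Then $|P|\le m(X)\le1$. From \eqref{eq:balance} and Lemma \ref{lem:active}(1) we obtain
\[\int_0^1E\,du=m(X)+t_0P+O(R),\qquad\int_{A_0}E\,du\le2\int_{A_0}g(Z)\,du\le2\kappa+O(R).\]
Outside $A_0$ we have $|Y^+-Y|=sE$. Hence
\[\|Y^+-Y\|_1\ge s\big(m(X)+t_0P-2\kappa-O(R)\big).\]
The function $Y^-+s\sum_i\omega_ig_i(Y^-)$ coincides with $Y$ outside $A_0$, and is at distance $sE$ from $Y$ on $A_0$. Lemma \ref{lem:smooth}(2), together with $s\le R^2$ and $\ell_i(Y^-)=\ell_i(X)+O(R)$, gives
\[\ts(Y)-\ts(Y^-)\le s\big(P+2\kappa+O(R)\big).\]
Combining the last two estimates with Lemma \ref{lem:active}(1)--(2) and the choice of $\kappa$, we find
\[\Delta\ge s\big(m(X)-|t-t_0|-4\kappa-O(R)\big)\ge s\big(\eta+\beta/2-O(R)\big).\]

In both cases \eqref{eq:Delta} implies \eqref{eq:goal} once $R$ is small, uniformly in $X$, $Z$, $s$ and the clustering.
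\end{proof}

\section{The target and its minimum time function}\label{sec:main}

We now iterate Proposition \ref{prop:cut}. The open set $U$ below will be $\R$ in the main theorem, and an interval in Section \ref{sec:final}.

\begin{proposition}[Construction on the line]\label{prop:line}
Let $\eta\in\,]0,1[$, $\varepsilon>0$, and let $U\subseteq\R$ be nonempty and open. There is a generalized target $S'\subseteq\PP(\R)$, generated by bounded $1$-Lipschitz functions, such that
\begin{enumerate}
\item $S'$ contains the set $\mathcal K$ of all $\mu\in\PP_1(\R)$ with $\mu_{|U}\le(2\varepsilon)^{-1}\mathscr L^1$;
\item $\sum_{x\in U}\mu(\{x\})\le\eta$ for every $\mu\in S'$;
\item $d_\infty(\mu,S')\le\min\{\varepsilon,\eta^{-1}d_1(\mu,S')\}$ for every $\mu\in\PP_1(\R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each open interval $J\subseteq U$ with rational endpoints, fix $g_J\in C^\infty_c(\R;[0,1])$ supported in $J$ and equal to $1$ on the middle half of $J$. Enumerate the pairs formed by a rational $\beta>0$ and a finite nonempty disjoint family of such intervals. Start from $\sigma_0\equiv-1$, and obtain $\sigma_k$ from $\sigma_{k-1}$ by applying Proposition \ref{prop:cut} to the $k$-th pair and to $\mathcal K$. Define
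\[S':=\{\mu\in\PP(\R):\sigma_k(\mu)\le0\text{ for all }k\},\qquad S_k:=\{\mu\in\PP_1(\R):\sigma_k(\mu)\le0\}.\]
The sets $S_k$ are $W_1$-closed, decrease to $S'\cap\PP_1(\R)$, and contain $\mathcal K$. This proves (1).

Suppose that the atoms of $\mu$ in $U$ have total mass larger than $\eta$. Choose distinct $z_1,\dots,z_n\in U$ and a rational $\beta>0$ with $\mu(\{z_1,\dots,z_n\})\ge\eta+3\beta$. Then choose disjoint rational intervals $J_i\subseteq U$, with $z_i$ in the middle half of $J_i$, so short that
\[\mu\Big(\bigcup_iJ_i\setminus\{z_1,\dots,z_n\}\Big)<\gamma(\beta).\]
This pair occurs at some step $k$, and $\sigma_k(\mu)>0$ by Proposition \ref{prop:cut}(3). This proves (2).

Let $\mu\in\PP_1(\R)$. Its convolution with the uniform law on $[-\varepsilon,\varepsilon]$ belongs to $\mathcal K$, so $d_\infty(\mu,S')\le\varepsilon$. By Lemma \ref{lem:error}, the closed $W_\infty$-ball of center $\mu$ and radius $\eta^{-1}d_1(\mu,S')$ meets every $S_k$. Being $W_1$-compact, it meets $S'$.
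\end{proof}

\begin{theorem}[An attainable target without atomic measures]\label{thm:main}
Let $d\ge1$, $\eta\in\,]0,1[$, $\varepsilon\in\,]0,1]$ and $F\equiv\overline{B(0,1)}$. There is a family $\Phi$ of bounded $1$-Lipschitz functions on $\R^d$ such that, for every $p\in[1,+\infty[$:
\begin{enumerate}
\item $\sum_{x\in\R^d}\mu(\{x\})\le\eta$ for all $\mu\in\tilde S^\Phi$, and hence $T^N\equiv+\infty$ for every $N$;
\item $\tilde T_p\le\varepsilon$, and $\tilde T_p$ is Lipschitz on $\PP_p(\R^d)$ with best constant $\eta^{-1/p}$;
\item $\sigma_\Phi\le\tilde T_p\le\eta^{-1}\sigma_\Phi$ on $\PP_p(\R^d)$;
\item $\tilde S^\Phi_p$ is $(r,Q)$-attainable, with $r(q)=\min\{1,q/\eta\}$ and $Q(t,q)=-\frac\eta4(1+q^2)\,t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $S'$ from Proposition \ref{prop:line} with $U=\R$. Let $\Phi'$ be the family of all bounded $1$-Lipschitz functions $\phi$ on $\R$ such that $\int\phi\,d\nu\le0$ for every $\nu\in S'$. It generates $S'$. Setting $\Phi=\{\phi\circ\mathrm{pr}_1:\phi\in\Phi'\}$, we have $\tilde S^\Phi=\{\mu:\mathrm{pr}_1\sharp\mu\in S'\}$. Projection does not increase $W_\infty$, so Lemma \ref{lem:time} gives
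\begin{equation}\label{eq:T}
\tilde T_p(\mu)=d_\infty(\mathrm{pr}_1\sharp\mu,S').
\end{equation}

(1) Projection does not decrease the total mass of the atoms, so Proposition \ref{prop:line}(2) applies.

(2) The two upper bounds follow from \eqref{eq:T}, Proposition \ref{prop:line}(3) and Lemma \ref{lem:interp}. A smaller Lipschitz constant would contradict (1), by Theorem \ref{thm:lower}(1).

(3) In view of \eqref{eq:T} and Proposition \ref{prop:line}(3), it suffices to check the duality formula $\sigma_{\Phi'}(\mu)=d_1(\mu,S')$ for $\mu\in\PP_1(\R)$. The inequality $\le$ is clear. For $j\ge1$, let $\mathcal L_j$ be the set of $1$-Lipschitz functions from $\R$ to $[0,j]$, which is convex and compact under locally uniform convergence. On $\mathcal L_j\times S'$, the map $(\phi,\nu)\mapsto\int\phi\,d(\mu-\nu)$ is affine and continuous in each variable. By the minimax theorem \cite{Sion},
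\[\inf_{\nu\in S'}\max_{\phi\in\mathcal L_j}\int\phi\,d(\mu-\nu)=\max_{\phi\in\mathcal L_j}\Big(\int\phi\,d\mu-\sup_{\nu\in S'}\int\phi\,d\nu\Big)\le\sigma_{\Phi'}(\mu).\]
Kantorovich--Rubinstein duality then provides plans $\pi_j$ from $\mu$ to elements of $S'$ with
\[\int\min\{|x-y|,j\}\,d\pi_j\le\sigma_{\Phi'}(\mu)+1/j .\]
These plans form a tight sequence, since $\pi_j(\{|x-y|\ge l\})\le(\sigma_{\Phi'}(\mu)+1)/l$ for $j\ge l$. A limit point $\pi$ has its second marginal in the narrowly closed set $S'$, and $\int|x-y|\,d\pi\le\sigma_{\Phi'}(\mu)$. This proves the formula.

(4) Condition (1) of Definition \ref{def:rQ} is clear, and $r(q)/|Q(r(q),q)|=4/(\eta(1+q^2))$ is decreasing and integrable. Let $q=\sigma_\Phi(\mu)>0$. By (2) and (3), $q\le1$ and $\tilde T_p(\mu)\le r(q)$. The distance in \eqref{eq:T} is attained, so some admissible trajectory from $\mu$ is in the target at time $r(q)$. Along it,
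\[\sigma_\Phi(\mu_{r(q)})-q\le-q\le-\eta\,r(q)\le2Q(r(q),q).\qedhere\]
\end{proof}

\section{Comparison with finite systems and with Petrov's condition}\label{sec:final}

In Theorem \ref{thm:main} the finite systems never arrive, and the target has empty interior. The gap between the two models persists when $T^N$ is finite. For targets with interior points, the attainability constants still give no bound on the number of agents that is needed.

\begin{corollary}\label{cor:gap}
Let $F\equiv\overline{B(0,1)}$, $\eta\in\,]0,1[$, $\varepsilon,H>0$, and let $N_0\ge1$ be an integer. Among the generalized targets such that $\tilde T_p\le\varepsilon$ and $\mathrm{Lip}(\tilde T_p)\le\eta^{-1/p}$ for all $p\in[1,+\infty[$, there are
\begin{enumerate}
\item one with $T^N(0,\dots,0)=H$ for every $N$;
\item one with nonempty interior in each $\PP_p(\R^d)$ and $T^N(0,\dots,0)\ge H$ for every $N\le N_0$.
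\end{enumerate}
\end{corollary}

\begin{proof}
In both cases we lift a target from the line through $\mathrm{pr}_1$. The bounds on $\tilde T_p$ follow from \eqref{eq:error} and from the inclusion of $\mathcal K$ in the target, as in the proof of Theorem \ref{thm:main}.

(1) Use Proposition \ref{prop:line} with $U=\,]-H,H[$. Before time $H$, the first marginal of $\mu^N_t$ is purely atomic and concentrated on $U$, so it is not in $S'$. At time $H$ all agents can be at $He_1$, and $\delta_H\in\mathcal K$.

(2) Take $U=\R$ in the proof of Proposition \ref{prop:line}. The probability measures supported on at most $N_0$ points of $[-H,H]$ form a $W_1$-compact set disjoint from $S'$. This set is therefore disjoint from some $S_k$. The target $\{\sigma_k\le0\}$ satisfies \eqref{eq:error}, and contains the $W_1$-open set $\{\sigma_k<0\}\supseteq\mathcal K$.
\end{proof}

\begin{remark}
Only the velocities in $[-e_1,e_1]$ are used to reach the target of Theorem \ref{thm:main}. By Lemma \ref{lem:time}(3), for every nonlocal $F$ whose values contain this segment, the same target satisfies $\tilde T_p\le\eta^{-1/p}d_p(\cdot,\tilde S^\Phi_p)$. In particular STLA holds, while $T^N\equiv+\infty$.
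\end{remark}

\begin{remark}
In finite dimension, Petrov's condition is equivalent to a linear bound for the minimum time in terms of the distance near the target, see \cite[Section 8.2]{CS}. Items (2) and (3) of Theorem \ref{thm:main} are global forms of this bound. So strengthening $(r,Q)$-attainability to a Petrov condition in this metric form does not yield exact attainability for \eqref{eq:N}. The obstruction concerns exact arrival, since every neighborhood of the target contains empirical measures. Thus a mean-field limit for $\tilde T_p$ under such a condition requires a tolerance in the terminal constraint, or further assumptions on the target.
\end{remark}

\end{document}
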